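# Narrow Interpolating Networks Forget Their Initialization Scale: A Critical Width for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A very wide ReLU network trained to zero squared loss retains part of its random initial function, so its test error diverges with the initialization variance. We prove that this effect disappears at a sharp critical width, where the network is still heavily overparametrized. We consider one hidden layer, Gaussian initialization and gradient descent on both layers, with the width $m$ proportional to the number $N$ of high-dimensional training points. The critical width is $m_*=\operatorname{tr}(\Phi^{-1}\Psi)$, where $\Phi$ and $\Psi$ are the Gram matrices of the neural tangent kernel and of the last-layer kernel.

There are two phases: (a) above $m_*$, the diverging part of the test error is its infinite-width value multiplied by $1-m_*/m$; (b) below $m_*$, gradient descent still interpolates noisy labels, but the test error stays bounded however large the variance is. For inputs uniform on the sphere, $m_*$ lies between $0.26N$ and $0.41N$. The linearized network has no such transition.

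## 1 Introduction

An overparametrized neural network (NN) can fit its training data in many ways, and the initialization influences which fit gradient descent (GD) selects. For very wide NNs this influence is known exactly, because training is governed by the neural tangent kernel (NTK) (Jacot et al., 2018; Lee et al., 2019).

Our starting point is *Wide Neural Networks are Interpolating Kernel Methods* (Anonymous, n.d.). It writes a trained, strongly overparametrized NN as a kernel interpolant plus a remnant of the initial function. The remnant is invisible on the training set and grows with the initialization variance $\sigma^2$, so an interpolating NN can have arbitrarily large test error. That analysis uses width of order $N^6$, and names merely overparametrized NNs, whose kernel moves during training, as the next step.

Linear models suggest that the remnant should survive whenever there are more parameters than samples. Is this true for NNs? If not, at which width does the initialization scale begin to matter, and by how much?

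### 1.1 Our Contributions

We answer these questions for one hidden layer and width proportional to $N$.

First, we find the exact law (Thm. 3). If $\sigma^4J/2$ denotes the test loss caused by the initialization at infinite width, then for large $N$ and $\sigma$,

$$L^{\rm NN}_{\rm test}=\frac{\sigma^4}{2}\Big[\Big(1-\frac{m_*}{m}\Big)_+J+o(1)\Big],\qquad m_*=\operatorname{tr}(\Phi^{-1}\Psi),\tag{1}$$

whenever $m/m_*$ stays away from 1. The formula holds for every deterministic set of separated inputs with bounded Gram matrix.

Second, below $m_*$ the test loss is bounded by a constant, uniformly over all large $\sigma$. Here $\sigma$ may exceed any function of $N$. These NNs have at least of order $N^2$ parameters, and we prove that they reach zero training error.

Third, the transition is a nonlinear effect. The linearization of the same NN has test loss at least of order $\sigma^4$ on both sides of $m_*$ (Thm. 4).

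All results concern discrete GD on both layers, run to convergence without regularization.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell_p$ norm and $\|\cdot\|$ for the operator norm. The training inputs $x_1,\dots,x_N$ and test inputs $x_{N+1},\dots,x_n$ are unit vectors in $\mathbb R^d$, and $N_{\rm test}=n-N$. They form the rows of $X$ and $X_{\rm test}$.

Bold matrices refer to all $n$ inputs, plain ones to the training inputs, and the superscript "te" to test rows. Thus $\mathbf\Gamma=\mathbf X\mathbf X^T$, and a kernel $K$ gives matrices $\mathbf K$, $K=K(X,X)$ and $K^{\rm te}=K(X_{\rm test},X)$. Vectors in $\mathbb R^N$ are padded with zeros when needed. We fix an arbitrary $B\ge2$ and assume:

- **Sizes.** The ratios $m/N$ and $N_{\rm test}/N$ lie in $[1/B,B]$.
- **Inputs.** $\|\mathbf\Gamma\|\le B$, and $|x_i\cdot x_k|\le1-1/B$ for $i\ne k$.
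- **Labels.** $Y=F(\zeta)+s_0\xi$, where $\zeta,\xi$ are independent standard Gaussian vectors, $s_0\in[1/B,B]$, $F$ is $B$-Lipschitz, and $F(\zeta)$ has the same law as $-F(\zeta)$. The test labels satisfy $|Y_{\rm test}|^2\le BN_{\rm test}$ with probability tending to one.

For suitable $B$, uniform inputs on the sphere with any fixed ratio $N/d$ qualify with probability tending to one. Admissible targets include $F(\zeta)=\tanh(X\zeta)$ and centered Gaussian processes with bounded covariance matrix.

The NN is

$$f(x)=\frac{\sigma}{\sqrt m}\sum_{j=1}^m a_j\,(\sigma w_j\cdot x)_+ ,\tag{2}$$

with all weights initialized independently from $\mathcal N(0,1)$, independently of $Y$. We run GD on $|f(X)-Y|^2/2$ with step size $0<\eta\le1/(\sigma^4N)$, the order of the usual stability threshold. The limit is $f^{\rm NN}$, and $L^{\rm NN}_{\rm test}=|f^{\rm NN}(X_{\rm test})-Y_{\rm test}|^2/(2N_{\rm test})$.

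With $w\sim\mathcal N(0,I_d)$, the last-layer kernel, the hidden-layer kernel and the NTK are

$$\Psi(x,x')=\mathbb E\,(w\cdot x)_+(w\cdot x')_+,\qquad K(x,x')=x\cdot x'\;\mathbb P(w\cdot x>0,\ w\cdot x'>0),\qquad \Phi=\Psi+K.$$

For a centered Gaussian process $g$ with covariance $\Psi$, define

$$m_*=\operatorname{tr}(\Phi^{-1}\Psi),\qquad J=\frac1{N_{\rm test}}\,\mathbb E\,\big|g(X_{\rm test})-\Phi^{\rm te}\Phi^{-1}g(X)\big|^2.\tag{3}$$

At infinite width the initial function is $\sigma^2g$, and it adds $\sigma^4J/2$ to the expected test loss.

Fix a margin $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. We distinguish two cases and attach a scale $\rho$ to each:

- **Wide phase:** $m\ge(1+\varepsilon)m_*$ and $\sigma\ge1$. Put $\rho=1$.
- **Narrow phase:** $m\le(1-\varepsilon)m_*$ and $\sigma\ge\sigma_0$. Put $\rho=\sigma^{-2}$.

The constants $\sigma_0>1$ and $c,C>0$ depend only on $B,\varepsilon,\delta$, unless a subscript shows a further dependence. We argue along an arbitrary sequence of problems with $N\to\infty$, in which the data, $d,m,\sigma$ and $\eta$ may all vary. Our estimates are therefore uniform in these quantities. "W.h.p." means outside an event of probability tending to zero, and $o(1)$ is understood in probability.

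## 2 Related Work

The first line of related work concerns the initialization term in the kernel regime. Besides Anonymous (n.d.), it was identified by Zhang et al. (2019), and Chen et al. (2024) showed that it slows learning rates. Chizat et al. (2019) proved that a large output scale linearizes training when the initial output vanishes. That hypothesis fails for (2), and Thms. 3 and 4 show that the conclusion fails too. Das et al. (2026) report that regularization erases the effect of the initialization scale, while it survives in regimes close to gradient flow. The forgetting proved here occurs at arbitrarily small step sizes.

The second line concerns width proportional to sample size. Exact errors are known for random features (Louart et al., 2018; Mei & Montanari, 2022) and after one hidden-layer step (Ba et al., 2022; Cui et al., 2024). The closest work is Adlam & Pennington (2020). They compute the test error of the *linearized* NN, including its initialization term, and leave open its discrepancy from the trained NN. Wang et al. (2023) prove convergence with a frozen output layer, a smooth activation and a sufficiently large width ratio. Statistical physics methods describe Bayesian linear networks (Li & Sompolinsky, 2021) and the training dynamics of related models (Bordelon & Pehlevan, 2025; Montanari & Urbani, 2025). To our knowledge, the critical width, the law (1) and the bound uniform in $\sigma$ are new.

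Our proof uses several known ideas. Linear networks conserve an imbalance matrix (Arora et al., 2018; Du et al., 2018), whose spectrum controls convergence (Min et al., 2021). Kunin et al. (2024) show for one linear neuron that the sign of the imbalance can cause a collapse followed by delayed learning. Second-order models of NNs appear in Bai & Lee (2020). We count changes of activation pattern as in Du et al. (2019) and Oymak & Soltanolkotabi (2020), and locate an outlying eigenvalue as in Benaych-Georges & Nadakuditi (2011).

## 3 Locating the Critical Width

We first find the transition in a bilinear model. We then show that the ReLU-NN has the same limit, with a relative error that is small uniformly in $\sigma$.

Rescale by $b=a/\sqrt m$, $v_j=w_j/\sqrt m$, $y=Y/(\sigma^2\sqrt m)$ and $h=\eta\sigma^4\le1/N$. Let $\mathbf H$ be the $n\times m$ matrix with entries $(v_j\cdot x_i)_+$. The outputs of the NN are $\sigma^2\sqrt m\,\mathbf Hb$, and one GD step reads

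$$r=y-Hb,\qquad b^+=b+hH^Tr,\qquad v_j^+=v_j+h\,b_jX^TD_jr,\tag{4}$$

where $D_j=\operatorname{diag}(1\{v_j\cdot x_i>0\})_i$. Large $\sigma$ thus means small labels. We index the iterates by $t\in\{0,h,2h,\dots\}$ and round all times to this grid. The initial hidden weights are denoted by $W_0$.

Let $\mathbf\Psi^\circ=\mathbf\Psi-\mathbf 1\mathbf 1^T/(2\pi)$, and let $P=I-\mathbf 1\mathbf 1^T/N$ act on $\mathbb R^N$. App. A shows that

$$cI\preceq\mathbf\Psi^\circ\preceq\mathbf K\preceq BI,\qquad cN\le m_*\le N/2+1,\qquad c\le J\le1.\tag{5}$$

It also shows that w.h.p., for every $\mathbf H$ at bounded operator distance from $\mathbf H_0$ and all vectors $u,r$,

$$\|H\|^2\le\frac N5,\qquad\|PH\|\le C,\qquad|\mathbf Hu|\le C(|u|+|Hu|),\qquad|r-Pr|\le\frac{C(|H^Tr|+|r|)}{\sqrt N}.\tag{6}$$

### 3.1 Paradigmatic bilinear case: Averaging the activation patterns

As long as no activation changes, step (4) adds $h\,b_j\mathbf D_j\mathbf\Gamma\mathbf D_jr$ to column $j$ of $\mathbf H$. Replacing $\mathbf D_j\mathbf\Gamma\mathbf D_j$ by its initial mean $\mathbf K$ gives the *bilinear model*

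$$\bar r=y-\bar H\bar b,\qquad\bar b^+=\bar b+h\bar H^T\bar r,\qquad\bar{\mathbf H}^+=\bar{\mathbf H}+h\,\mathbf K\bar r\bar b^T,\tag{7}$$

started at $(b_0,\mathbf H_0)$. Here $\bar H^{\rm te}-H_0^{\rm te}=K^{\rm te}K^{-1}(\bar H-H_0)$ at all times. An interpolating limit therefore has test outputs

$$\bar H^{\rm te}_\infty\bar b_\infty=K^{\rm te}K^{-1}y+\Xi\,\bar b_\infty,\qquad\Xi:=H_0^{\rm te}-K^{\rm te}K^{-1}H_0.\tag{8}$$

The first term is a kernel interpolant. The second involves the *final* output weights, so it is small if they collapse.

**Theorem 1** *With probability at least $1-\delta/2-o(1)$, the bilinear model converges to an interpolating limit. In the wide phase,*

$$|\bar b_\infty|^2=1-\frac{m_*}m+o(1)+O(\sigma^{-4}),\qquad\sqrt{\frac m{N_{\rm test}}}\,|\Xi\bar b_\infty|=\sqrt{\Big(1-\frac{m_*}m\Big)J}+o(1)+O(\sigma^{-2}).$$

*In the narrow phase, $c\sigma^{-2}\le|\bar b_\infty|\le C\sigma^{-2}$ and $|\Xi\bar b_\infty|\le C\sigma^{-2}$.*

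*Proof.* The argument rests on the imbalance matrix

$$\Lambda_t=\bar H_t^TK^{-1}\bar H_t-\bar b_t\bar b_t^T,$$

which is nearly conserved. A negative eigenvalue keeps $\bar b$ away from zero. Positive definiteness instead keeps $\bar H$ injective, so small labels force small $\bar b$. The first lemma decides which case occurs. Put $G=K^{-1/2}H_0$ and $R_\gamma=(G^TG+\gamma I)^{-1}$. All lemmas are proved in the Appendix.

**Lemma 1** *W.h.p. the following hold.*

1. *If $m\le(1-\varepsilon)m_*$, then $\Lambda_0\succeq cI$.*
2. *If $m\ge(1+\varepsilon)m_*$, then $\Lambda_0$ has exactly one negative eigenvalue $-\gamma_N$, with $\gamma_N=1-m_*/m+o(1)$. Its unit eigenvector $u$ satisfies $(m/N_{\rm test})|\Xi u|^2=J+o(1)$.*
3. *For every admissible $m$, $|\Xi R_1b_0|\ge c$.*

The second lemma controls the dynamics. Put $\omega_t=e^{-c_*t}+\rho$, with a sufficiently small constant $c_*>0$. Note that $\sum_{t\le T/\rho^2}h\omega_t^2\le C_T$.

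**Lemma 2** *There is a set of "good" pairs $(b_0,y)$, depending on $W_0$ and invariant under $(b_0,y)\mapsto(-b_0,-y)$, of total probability at least $1-\delta/2-o(1)$. For a good pair, (7) converges, and*

$$|\bar b_t|+|\bar r_t|\le C\omega_t,\qquad\sum_th\big(|\bar r_t||\bar b_t|+|\bar H_t^T\bar r_t|^2\big)\le C,\qquad\|\Lambda_t-\Lambda_0\|\le C/N.\tag{9}$$

*For $t\ge\rho^{-2}$,*

$$c\rho\le|\bar b_t|\le C\rho,\qquad|\bar r_t|+|\bar b_t-\bar b_\infty|+\rho\sum_{s\ge t}h|\bar r_s||\bar b_s|\le C\rho\,e^{-c\rho^2t}.\tag{10}$$

*In the narrow phase, also $\bar H_t^T\bar H_t\succeq cI$ for all $t$.*

Write $b=\bar b_\infty$, so that $\bar H_\infty b=y$. In the narrow phase, (10) gives the size of $b$. Moreover $|H_0b|\le|y|+\|\bar H_\infty-H_0\||b|\le C\rho$, so (6) gives $|\Xi b|\le C\rho$.

In the wide phase, put $\vartheta=\sigma^{-4}+1/N$ and $b=(b\cdot u)u+b_\perp$. The identity $b^T\Lambda_\infty b+|b|^4=y^TK^{-1}y$ and (9) give

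$$|b|^2(|b|^2-\gamma_N)+b_\perp^T(\Lambda_0+\gamma_NI)b_\perp\le C\vartheta.$$

Since $\Lambda_\infty+bb^T\succeq0$, we have $|b|^2\ge\gamma_N-C/N$. Also $\Lambda_0$ is nonnegative on $u^\perp$. Hence $\big||b|^2-\gamma_N\big|$, $|b_\perp|^2$ and $|Gb_\perp|^2=b_\perp^T\Lambda_0b_\perp+(b_0\cdot b_\perp)^2$ are all at most $C\vartheta$. By (6), $|\Xi b_\perp|\le C\sqrt\vartheta$. Lemma 1(2) now gives the claim. □

### 3.2 General case: Training the ReLU network

Let $f_K^{\rm int}(x)=K(x,X)K^{-1}Y$ be the minimum norm interpolant for the hidden-layer kernel.

**Theorem 2** *In either phase, with probability at least $1-3\delta/4-o(1)$, the pair $(b_0,y)$ is good, GD on (2) converges to zero training error, and $|b_\infty-\bar b_\infty|=o(\rho)$. Moreover,*

$$f^{\rm NN}(X_{\rm test})=f_K^{\rm int}(X_{\rm test})+\sigma^2\sqrt m\,\big(\Xi\bar b_\infty+e_N\big),\qquad|e_N|=o(\rho).\tag{11}$$

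The factor $\rho$ is essential. An error of size $o(1)$ would swamp the prediction in the narrow phase as $\sigma\to\infty$. We therefore have to follow the NN through the collapse of its output layer, and then for a time of order $\rho^{-2}=\sigma^4$.

*Proof.* We measure the deviation of a trajectory from a bilinear run by

$$E_t=\sum_{s<t}h\,\|r_sb_s^T-\bar r_s\bar b_s^T\|_F.$$

The first ingredient is a deterministic stability bound whose constants do not depend on $\rho$.

**Lemma 3** *Let $\rho\in(0,1]$ and $T\ge1$. Consider a run of (7) with labels $\bar y$ such that $|\bar b_t|+|\bar r_t|\le C\omega_t$, $\|\bar H_t\|^2\le N/5$ and, unless $\rho=1$, $\bar H_t^T\bar H_t\succeq cI$. Let $(b_t,H_t)$ be any sequence with $r=y-Hb$ and $b^+=b+hH^Tr$. Suppose that $|b_0-\bar b_0|\le\alpha$, that $|y-\bar y|\le\alpha\rho$, and that*

$$\|H_t-\bar H_t\|\le\alpha+BE_t\qquad\text{whenever }t\le T/\rho^2\text{ and }E_t\le1.$$

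*If $\alpha\le c_T$, then for all $t\le T/\rho^2$,*

$$E_t\le C_T\alpha,\qquad|b_t-\bar b_t|\le C_T\alpha\,\omega_t,\qquad\sum_{s\le t}h|r_s-\bar r_s|^2\le C_T\alpha^2.$$

Applied to two bilinear runs, this shows that the trajectory is Lipschitz in $(b_0,y)$. Its weights and residuals are also odd in $(b_0,y)$. Gaussian concentration then prevents them from concentrating on a few neurons or samples.

**Lemma 4** *For $t\le T/\rho^2$, the vector $z_t=1_{\rm good}\cdot(\bar b_t,P\bar r_t)/\omega_t$ satisfies*

$$\mathbb P\big(|u\cdot z_t|>s\mid W_0\big)\le2e^{-c_TNs^2}$$

*for all $s>0$ and every unit vector $u$ determined by $W_0$. On the good event, $\sum_{t\le T/\rho^2}h|\bar b_t||\bar r_t-P\bar r_t|\le C_T/\sqrt N$.*

This is enough to average the activation patterns. Let $Z_t$ be the $n\times m$ matrix of preactivation changes $x_i\cdot(v_{j,t}-v_{j,0})$ of the NN.

**Lemma 5** *Fix $T$. On the good event there is a random $\alpha_N=o(1)$ with the following property. Whenever $t\le T/\rho^2$ and $E_t\le1$, both $\|\mathbf H_t-\bar{\mathbf H}_t\|$ and all row norms of $Z_t$ are at most $\alpha_N+BE_t$.*

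Lemmas 3 and 5 couple the NN to the bilinear model up to time $T/\rho^2$. The last lemma extends the coupling to infinite time.

**Lemma 6** *On the good event, except with probability $\delta/4+o(1)$, iteration (4) converges, $r_\infty=0$, $|b_\infty-\bar b_\infty|=o(\rho)$ and $\|\mathbf H_\infty-\bar{\mathbf H}_\infty\|=o(1)$.*

Both limits interpolate $y$, so $\bar H_\infty(b_\infty-\bar b_\infty)=(\bar H_\infty-H_\infty)b_\infty$ has norm $o(\rho)$. By (6), so does $\bar{\mathbf H}_\infty(b_\infty-\bar b_\infty)$. Hence $|\mathbf H_\infty b_\infty-\bar{\mathbf H}_\infty\bar b_\infty|=o(\rho)$, and (8) gives (11). □

## 4 Implications for Generalization

### 4.1 A phase transition in the test error

We can now state the main result with all quantifiers.

**Theorem 3** *For all $B,\varepsilon,\delta$ there are $\sigma_0,C,N_0$ and a sequence $\epsilon_N\to0$ with the following property. Let $N\ge N_0$, let the assumptions of Sect. 1.2 hold, and let $0<\eta\le1/(\sigma^4N)$. In each case below, with probability at least $1-\delta$, GD converges to an NN with zero training error that satisfies the stated bounds.*

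*(a) If $m\ge(1+\varepsilon)m_*$ and $\sigma\ge1$, then*

$$\Big|\sqrt{2L^{\rm NN}_{\rm test}}-\sigma^2\sqrt{\Big(1-\frac{m_*}m\Big)J}\,\Big|\le\epsilon_N\sigma^2+C,\qquad\Big|\frac{|a_\infty|^2}m-\Big(1-\frac{m_*}m\Big)\Big|\le\epsilon_N+\frac C{\sigma^4}.$$

*(b) If $m\le(1-\varepsilon)m_*$ and $\sigma\ge\sigma_0$, then*

$$L^{\rm NN}_{\rm test}\le C,\qquad\frac1{C\sigma^4}\le\frac{|a_\infty|^2}m\le\frac C{\sigma^4}.$$

*Proof.* On the good event $|Y|\le C\sqrt N$, so (5) gives $|f_K^{\rm int}(X_{\rm test})-Y_{\rm test}|\le C\sqrt N$ w.h.p. By (11),

$$\sqrt{2L^{\rm NN}_{\rm test}}=\sigma^2\sqrt{m/N_{\rm test}}\;|\Xi\bar b_\infty|+o(\sigma^2\rho)+O(1).$$

Insert Thm. 1, and use $|a_\infty|/\sqrt m=|\bar b_\infty|+o(\rho)$. □

The theorem has a simple reading. The output weights start with $|a_0|^2\approx m$. Cancelling a large initial function on the training set uses up an amount $m_*$ of this squared norm. If some of it is left, the test error inherits the same fraction of its infinite-width value. If none is left, the output layer collapses and the labels set its new scale.

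The threshold is explicit for independent uniform inputs on the sphere with $N/d$ converging in $(0,\infty)$. As functions of $q=x\cdot x'$, the kernels are $\Psi=\frac1{2\pi}+\frac q4+O(q^2)$ and $K=\frac q4+O(q^2)$, and both equal $\frac12$ at $q=1$. Off the diagonal, $q^2=O(\log N/N)$ w.h.p. Up to a rank-one term and errors of Frobenius norm $O(\log N)$, we thus have $4\Psi=XX^T+(1-2/\pi)I$ and $4K=XX^T+I$. Neither correction affects the limit of $m_*/N=1-\operatorname{tr}(\Phi^{-1}K)/N$. With $\mu$ the Marchenko–Pastur limit of the spectrum of $XX^T$,

$$\frac{m_*}N\to\int\frac{\lambda+1-2/\pi}{2\lambda+2-2/\pi}\,d\mu(\lambda)\ \in\ \Big[\frac{\pi-2}{2\pi-2},\ \frac{\pi-1}{2\pi-1}\Big]\approx[0.267,\ 0.405].$$

The bounds hold because the integrand is increasing and concave and $\mu$ has mean one.

### 4.2 The linearized network misses the transition

Let $f^{\rm lin}$ be the limit of GD on the linearization of (2) at its initialization, that is, the interpolant with the smallest parameter change.

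**Theorem 4** *For every admissible $m$ and $\sigma\ge\sigma_0$, w.h.p. $L^{\rm lin}_{\rm test}\ge c\sigma^4$. In the narrow phase, therefore, $L^{\rm lin}_{\rm test}\ge c\sigma^4L^{\rm NN}_{\rm test}$ with probability at least $1-\delta-o(1)$.*

*Proof.* Let $\mathbf K_j=\mathbf D_{j,0}\mathbf\Gamma\mathbf D_{j,0}$. These matrices are independent, have mean $\mathbf K$, and satisfy $0\preceq\mathbf K_j\preceq BI$. The hidden-layer Jacobian at initialization has Gram matrix $\mathbf K'=\sum_jb_{j,0}^2\mathbf K_j$. Matrix Bernstein, conditionally on $b_0$, gives $\|\mathbf K'-\mathbf K\|=o(1)$.

Define $\Xi'$ and $R'$ like $\Xi$ and $R_1$, with $\mathbf K'$ in place of $\mathbf K$. The output weights of $f^{\rm lin}$ minimize $|b-b_0|^2+(y-H_0b)^TK'^{-1}(y-H_0b)$. Its rescaled test outputs are therefore

$$K'^{\rm te}K'^{-1}y+\Xi'R'\big(b_0+H_0^TK'^{-1}y\big).$$

The matrices $R'$, $H_0R'$ and $H_0R'H_0^T$ are bounded. By (6), so is $\Xi'R'H_0^T$, and the same holds without primes. Hence the terms containing $y$ are $O(\sigma^{-2})$ w.h.p., and

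$$\Xi'R'-\Xi R_1=(\Xi'-\Xi)R'+\Xi R_1H_0^T(K^{-1}-K'^{-1})H_0R'$$

has norm $o(1)$. Lemma 1(3) gives $|f^{\rm lin}(X_{\rm test})|\ge\sqrt m\,(c\sigma^2-C)$, which proves the claim for large $\sigma_0$. □

## 5 Discussion

Overparametrization alone does not make the test error diverge with the initialization variance. What matters is whether the *width* exceeds $\operatorname{tr}(\Phi^{-1}\Psi)$, which counts how many of the $N$ interpolation constraints the NTK assigns to the last layer. At large variance, reducing the width below this value improves the test error by an arbitrarily large factor and preserves interpolation.

In the narrow phase it is the *scale* of the initialization that is forgotten. The trained function can still depend on the random draw, and we bound its test error without computing its limit. We also leave open the window $m=(1+o(1))m_*$ and narrow networks with $\sigma<\sigma_0$.

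Our assumptions require $d\ge n/B$ and exclude inputs with a large common mean. Such a mean is produced by biases and by earlier ReLU layers, and handling it is a first obstacle to finding the critical width of deep NNs.

## References

B. Adlam and J. Pennington. The neural tangent kernel in high dimensions: Triple descent and a multi-scale theory of generalization. *ICML*, 2020.

Anonymous. Wide neural networks are interpolating kernel methods: Impact of initialization on generalization. Manuscript under double-blind review, n.d.

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, and G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*, 2022.

Y. Bai and J. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.

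Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 18:425–442, 2008.

F. Benaych-Georges and R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 2011.

B. Bordelon and C. Pehlevan. Deep linear network training dynamics from random initialization: Data, width, depth, and hyperparameter transfer. *ICML*, 2025.

G. Chen, Y. Li, and Q. Lin. On the impacts of the random initialization in the neural tangent kernel theory. *arXiv:2410.05626*, 2024.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

H. Cui et al. Asymptotics of feature learning in two-layer networks after one gradient-step. *arXiv:2402.04980*, 2024.

M. Das et al. Do deep networks forget initialization? A forgetting-time view of practical inductive bias. *arXiv:2605.29152*, 2026.

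S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

S. Du, X. Zhai, B. Poczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

D. Kunin et al. Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*, 2024.

J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

Q. Li and H. Sompolinsky. Statistical mechanics of deep linear neural networks: The backpropagating kernel renormalization. *Physical Review X*, 11, 2021.

C. Louart, Z. Liao, and R. Couillet. A random matrix approach to neural networks. *Annals of Applied Probability*, 28, 2018.

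S. Mei and A. Montanari. The generalization error of random features regression: Precise asymptotics and the double descent curve. *Communications on Pure and Applied Mathematics*, 75, 2022.

H. Min, S. Tarmoun, R. Vidal, and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

A. Montanari and P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. *arXiv:2502.21269*, 2025.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 1, 2020.

Z. Wang, A. Engel, A. Sarwate, I. Dumitriu, and T. Chiang. Spectral evolution and invariance in linear-width neural networks. *NeurIPS*, 2023.

Y. Zhang, Z.-Q. J. Xu, T. Luo, and Z. Ma. A type of generalization error induced by initialization in deep neural networks. *arXiv:1905.07777*, 2019.

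## Appendix

### A Kernels and initial features

Let $\mu_\ell$ be the normalized Hermite coefficients of the ReLU, which are nonzero for all even $\ell$. With entrywise powers,

$$\mathbf\Psi^\circ=\sum_{\ell\ge1}\mu_\ell^2\,\mathbf\Gamma^{\odot\ell},\qquad\mathbf K=\sum_{\ell\ge1}\ell\mu_\ell^2\,\mathbf\Gamma^{\odot\ell}.$$

Every term is positive semidefinite. Since $\sum_{k\ne i}|\Gamma_{ik}|^\ell\le B(1-1/B)^{\ell-2}$, some fixed even $\ell$ has $\mathbf\Gamma^{\odot\ell}\succeq I/2$. Also $\mathbf K=\mathbb E\mathbf K_j\preceq BI$. This proves the first part of (5).

The positive contractions $K^{1/2}\Phi^{-1}K^{1/2}$ and $K^{1/2}(\Psi^\circ+K)^{-1}K^{1/2}$ differ by rank one. Hence

$$0\le m_*-\operatorname{tr}\big((\Psi^\circ+K)^{-1}\Psi^\circ\big)\le1,\tag{12}$$

which gives the bounds on $m_*$.

With $A=[-\Phi^{\rm te}\Phi^{-1},\,I]$, we have $J=\operatorname{tr}(A\mathbf\Psi A^T)/N_{\rm test}\ge c$. The Schur complement $A\mathbf\Phi A^T$ is the smallest among the matrices $A'\mathbf\Phi A'^T$ with $A'=[\,*\,,I]$. Choosing $A'=[0,I]$ gives $J\le1$. Choosing $A'=[-\mathbf 1\mathbf 1^T/N,I]$, which annihilates $\mathbf 1$, gives

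$$\|A\mathbf\Psi A^T\|\le C.\tag{13}$$

Finally write $\mathbf H_0=(2\pi m)^{-1/2}\mathbf 1\mathbf 1^T+\mathbf H^\circ$. For unit $u,v$, the variable $u^T\mathbf H^\circ v$ is centered and $\sqrt{B/m}$-Lipschitz in $W_0$. Gaussian concentration and a net give $\|\mathbf H^\circ\|\le C$ w.h.p. The rank-one part has identical rows, and its training block has norm $\sqrt{N/2\pi}$. All of (6) follows.

### B Lemma 1

We use the following consequence of Bai & Zhou (2008, Thm. 1.1). Let $z_1,\dots,z_m$ be i.i.d. centered vectors of dimension comparable to $m$, with covariance $\Sigma$ of bounded norm. Suppose that $\operatorname{Var}(z_1^TMz_1)=o(m^2)$ for all deterministic $M$ of bounded norm. Let $\mathcal G=(z_j\cdot z_k/m)_{j,k}$. Then for fixed $\gamma>0$, we have $\frac1m\operatorname{tr}(\mathcal G+\gamma I)^{-1}=\tau+o(1)$, where $\tau>0$ solves

$$\gamma\tau+\tfrac1m\operatorname{tr}\big[\tau\Sigma(I+\tau\Sigma)^{-1}\big]=1.\tag{14}$$

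Their convergence assumptions on the dimensions and the spectrum of $\Sigma$ are met by passing to subsequences.

**Centered traces.** Define $G^\circ,\Xi^\circ,R_\gamma^\circ$ using $\mathbf H^\circ$ in place of $\mathbf H_0$. Let $(g_j,k_j)$ be $\sqrt m$ times the $j$th columns of $G^\circ$ and $\Xi^\circ$. For $s\in[0,1]$, let $z_j=(g_j,\sqrt s\,k_j)$, with covariance $\Sigma_s$. This vector is $C$-Lipschitz in $w_j$, so the Gaussian Poincaré inequality gives $\operatorname{Var}(z_j^TMz_j)\le CN\|M\|^2$. Therefore

$$\tfrac1m\operatorname{tr}\big(G^{\circ T}G^\circ+s\,\Xi^{\circ T}\Xi^\circ+\gamma I\big)^{-1}=\tau(\gamma,s)+o(1),\tag{15}$$

where $\gamma\tau+\varphi(\tau,s)=1$ and $\varphi=\frac\tau m\partial_\tau\log\det(I+\tau\Sigma_s)$.

For $\gamma$ in a compact subset of $(0,\infty)$, $\tau$ is bounded above and below, and both sides of (15) have bounded second derivatives w.h.p. For $\tau$ this follows by implicit differentiation, as $\partial_\tau(\gamma\tau+\varphi)\ge\gamma$. So the first derivatives in (15) also agree up to $o(1)$.

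The block determinant formula gives

$$\partial_s\log\det(I+\tau\Sigma_s)\big|_{s=0}=\sum_{x\ \rm test}\ \min_u\Big\{\tau\,\mathbb E\big(k_1(x)-u\cdot g_1\big)^2+|u|^2\Big\}.$$

Substitute $p=K^{-1}K(X,x)+K^{-1/2}u$. The expectation becomes $\Psi^\circ(x,x)-2p\cdot\Psi^\circ(X,x)+p^T\Psi^\circ p$. Up to a constant, $|u|^2$ becomes the same expression in $K$. The minimizer is thus the vector of interpolation weights for the kernel $\tau\Psi^\circ+K$. Define

$$A_\tau=\big[-(\tau\Psi^\circ+K)^{\rm te}(\tau\Psi^\circ+K)^{-1},\,I\big],\qquad J(\tau)=\operatorname{tr}(A_\tau\mathbf\Psi^\circ A_\tau^T)/N_{\rm test}.$$

Differentiating the minimum in $\tau$ gives $\partial_s\varphi(\tau,0)=\tau N_{\rm test}J(\tau)/m$. Implicit differentiation then yields $\partial_s\tau=(N_{\rm test}/m)J(\tau)\,\partial_\gamma\tau$ at $s=0$. By (15),

$$\tfrac1m\|\Xi^\circ R^\circ_\gamma\|_F^2=\tfrac{N_{\rm test}}mJ(\tau)\cdot\tfrac1m\|R^\circ_\gamma\|_F^2+o(1).$$

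The function $J(\tau)$ is Lipschitz and at least $c$. The matrices $A_1\mathbf\Psi^\circ A_1^T$ and $A\mathbf\Psi A^T$ are bounded, the latter by (13), and differ by bounded rank. Hence $J(1)=J+O(1/N)$.

**Removing the centering.** By (6), $\|\Xi R_\gamma\|\le C(\|R_\gamma\|+\|H_0R_\gamma\|)\le C_\gamma$. The matrices $R_\gamma$ and $\Xi R_\gamma$ differ from their centered versions by bounded rank, so the normalized traces above change by $O(1/m)$. Since $b_0\sim\mathcal N(0,I/m)$ is independent of $W_0$, its quadratic forms concentrate at these traces. With $\tau=\tau(\gamma,0)$,

$$b_0^TR_\gamma b_0=\tau+o(1),\qquad|\Xi R_\gamma b_0|^2=\tfrac{N_{\rm test}}mJ(\tau)\,|R_\gamma b_0|^2+o(1).\tag{16}$$

Also $|R_\gamma b_0|\ge b_0^TR_\gamma b_0/|b_0|\ge c_\gamma$. Taking $\gamma=1$ proves (3).

**Proof of (2).** Pass to a subsequence on which $1-m_*/m\to\gamma>0$. By (12), $\varphi(1,0)=m_*/m+o(1)$, so $\tau(\gamma,0)\to1$. The function $q(\gamma')=b_0^TR_{\gamma'}b_0$ satisfies $q(\gamma)=1+o(1)$ and $(1/q)'\ge|b_0|^{-2}$. Hence $q(\gamma_N)=1$ for some $\gamma_N=\gamma+o(1)$.

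Direct multiplication gives $\Lambda_0R_{\gamma_N}b_0=-\gamma_NR_{\gamma_N}b_0$. There is no other negative eigenvalue, because $\Lambda_0$ is a rank-one perturbation of $G^TG$. The claim on $\Xi u$ follows from (16), since $R_{\gamma'}$ and $\Xi R_{\gamma'}$ are Lipschitz in $\gamma'$ near $\gamma$.

**Proof of (1).** We first show $G^TG\succeq cI$. Split the neurons into a bounded number of blocks of size at most $c'N$. For a block $\mathcal I$, let $\Pi^\perp$ project onto the orthogonal complement of $\mathbf 1$ and of the columns of $H_0$ outside $\mathcal I$. By (5), its rank is at least $N/2-2$.

Condition on those columns, and fix a unit vector $v$ supported on $\mathcal I$. Then $|\Pi^\perp H_0v|$ is $\sqrt{B/m}$-Lipschitz in the remaining weights, with second moment $\operatorname{tr}(\Pi^\perp\Psi^\circ)/m\ge c$. It is therefore at least $c$ with probability $1-e^{-cN}$. Since $\|\Pi^\perp H_0\|\le C$, a net of size $e^{Cc'N}$ makes this uniform in $v$ once $c'$ is small. Every unit vector $v\in\mathbb R^m$ has a block with $|v_{\mathcal I}|\ge c$, and then $|H_0v|\ge|\Pi^\perp H_0v_{\mathcal I}|\ge c$.

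Concavity gives $1\ge\varphi(\tau,0)\ge\min(\tau,1)\varphi(1,0)$, so $\tau(\gamma,0)\le1-\varepsilon+o(1)$. For a small fixed $\gamma$,

$$b_0^T(G^TG)^{-1}b_0\le(1+C\gamma)\,b_0^TR_\gamma b_0\le1-\varepsilon/2.$$

Hence $\Lambda_0\succeq(\varepsilon/2)G^TG\succeq cI$. □

### C Lemma 2

We drop the bars in this section. We use Lemma 3, whose proof is independent of this one.

**A tail estimate.** Suppose that a run of (7) or (4) satisfies

$$|r^+|^2\le|r|^2-ch\big(|H^Tr|^2+\rho^2|r|^2\big)\tag{17}$$

at all times in $[s,t)$. Then $|r|-|r^+|\ge ch\rho(|H^Tr|+\rho|r|)$. If also $|b|\le C\rho$ at these times and, unless $\rho=1$, $H_t^TH_t\succeq cI$, then

$$|r_t|\le|r_s|e^{-c\rho^2(t-s)},\qquad\sum_{[s,t)}h|r||b|\le C|r_s|/\rho,\qquad|b_t-b_s|\le C|r_s|.\tag{18}$$

The first two bounds are immediate. For $\rho=1$, the third follows by summing $h|H^Tr|$ and needs no bound on $b$. Otherwise it follows from $H_t(b_t-b_s)=r_s-r_t-(H_t-H_s)b_s$ and $\|H_t-H_s\|\le B\sum h|r||b|$.

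**Good pairs.** If $W_0$ violates $\|\mathbf H^\circ\|\le C$, no pair is good. Otherwise we require $|b_0|+|H_0b_0|\le C$ and $|y|\le C\sigma^{-2}$. For suitable $C$, Markov's inequality gives these bounds with probability $1-\delta/2$. We also require $\lambda_{\min}(\Lambda_0)\le-c$ in the wide phase and $\Lambda_0\succeq cI$ in the narrow phase, as provided by Lemma 1. In the narrow phase we add condition (21) below.

**Descent and conservation.** Iteration (7) is GD on $\frac12|y-(H_0+K^{1/2}U)b|^2$ in $(b,U)$, started at $U=0$. On the set $|b|+\|U\|_F\le N^{1/8}$, the Hessian has norm at most $N$. Hence

$$|r^+|^2\le|r|^2-h\big(|H^Tr|^2+|b|^2\,r^TKr\big)\tag{19}$$

while the iterates stay in this set. Steps have length $O(N^{-1/2})$, and the estimates below, applied up to a first exit, bound $|b|+\|U\|_F$ by a constant. So there is no exit. Expanding the update gives

$$\Lambda^+-\Lambda=h^2\big[(r^TKr)\,bb^T-H^Trr^TH\big].$$

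Summing (19) now yields $\|\Lambda_t-\Lambda_0\|\le h|r_0|^2\le C/N$ and $\sum h|H^Tr|^2\le C$.

**Wide phase.** Since $\Lambda_t+b_tb_t^T\succeq0$, we have $|b_t|^2\ge c$. Thus (17) holds from time 0, and (18) gives all remaining claims.

**Narrow phase: collapse.** Now $H_t^TH_t\succeq cI$ for all $t$. Let $\Pi_t$ project onto the range of $H_t$. Then $|H^Tr|^2\ge c|\Pi r|^2=c(|r|^2-|y|^2+|\Pi y|^2)$, so

$$|r^+|^2-|y|^2\le(1-ch)(|r|^2-|y|^2)-ch|\Pi_ty|^2.\tag{20}$$

Together with $|b|\le C|Hb|$, this gives $|b_t|+|r_t|\le C(e^{-ct}+|y|)$.

In particular, the run with the same $b_0$ and labels $0$ converges exponentially to some $H_*$. The projection $\Pi_*$ onto its range has rank $m$, is even in $b_0$, and is independent of $y$. We require

$$|\Pi_*y|\ge c\rho,\qquad|y-Py|\le\rho N^{-1/4}.\tag{21}$$

Both hold w.h.p. The first holds because the labels contain independent Gaussian noise. The second holds because $\mathbf 1^TY/\sqrt N$ is centered with bounded variance. All conditions defining good pairs are invariant under the sign change.

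**Narrow phase: fitting the labels.** Fix a large $t_0$ and put $t_1=1/\rho$. Compare the two runs up to $t_0$ using Lemma 3, with its parameter $\rho$ set to 1 and $\alpha=|y|$. Then sum $h|r||b|$ from $t_0$ onward. This gives

$$\|H_t-H_*\|\le Ce^{-ct_0}+C_{t_0}\rho\qquad(t_0\le t\le t_1).$$

Also $\|\Pi_t-\Pi_*\|\le C\|H_t-H_*\|$, since both matrices have singular values at least $c$. Choosing first $t_0$ and then $\sigma_0$ large, we get $|\Pi_ty|\ge c\rho$ on $[t_0,t_1]$. By (20), $|r_{t_1}|\le|y|-c\rho$.

By (19) this bound persists. For $t\ge t_1$ we thus have $|b|\le C\rho$ and $|PHb|\ge|Py|-|r|\ge c\rho$.

Let $\ell_t=1+\sum_{s<t}h|r_s||b_s|$. Then $\ell_{t_1}\le C$ and $\|PH_t\|\le C\ell_t$, so $|b_t|\ell_t\ge c\rho$ for $t\ge t_1$. By (19), $|r|-|r^+|\ge ch|b|^2|r|$. Therefore

$$\log\frac{\ell^+}\ell\le\frac{h|r||b|}\ell\le\frac{C(|r|-|r^+|)}{|b|\,\ell}\le\frac C\rho\big(|r|-|r^+|\big).$$

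As $|r_{t_1}|\le C\rho$, summation gives $\ell_\infty\le C$. Hence $|b_t|\ge c\rho$ for $t\ge t_1$, so (17) holds from $t_1$ onward. Now (18) gives (10). □

### D Lemma 3

Let $\Delta$ denote differences from the reference run. We argue by induction over time, assuming that $\alpha+E_t$ has so far stayed below a small constant. Then $h\|H\|^2\le1$ and, unless $\rho=1$, $H^TH\succeq c_1I$ for a constant $c_1\in(0,1)$. With $z=\Delta y-\Delta H\,\bar b$,

$$\Delta r=z-H\Delta b,\qquad\Delta b^+=\Delta b+hH^T\Delta r+h\,\Delta H^T\bar r,\qquad|z|+|\Delta H^T\bar r|\le C(\alpha+E_t)\omega_t.$$

Since $h\|H\|^2\le1$,

$$|\Delta b+hH^T\Delta r|^2\le|\Delta b|^2+2h\,H\Delta b\cdot\Delta r+h|\Delta r|^2=|\Delta b|^2-h|H\Delta b|^2+h|z|^2.$$

Young's inequality gives, for $\theta\in(0,1]$,

$$|\Delta b^+|^2\le(1+\theta h)|\Delta b|^2-h|H\Delta b|^2+C_\theta h(\alpha+E_t)^2\omega_t^2.$$

If $\rho=1$, take $\theta=1$; the total growth factor is at most $C_T$. Otherwise take $\theta=c_1/4$, which gives

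$$|\Delta b^+|^2\le(1-c_1h/4)|\Delta b|^2-\tfrac h2|H\Delta b|^2+Ch(\alpha+E_t)^2\omega_t^2.$$

In both cases, summation yields

$$\mathcal S_t:=\sum_{s\le t}h\big(|\Delta b_s|^2+|\Delta r_s|^2\big)\le C_T\Big(\alpha^2+\sum_{s\le t}h\omega_s^2E_s^2\Big).$$

By Cauchy–Schwarz, $E_{t+h}\le C_T\sqrt{\mathcal S_t}+\mathcal S_t$. Since $\sum h\omega_s^2\le C_T$, the discrete Gronwall inequality gives $E_{t+h}^2+\mathcal S_t\le C_T\alpha^2$, provided the right side is small. This closes the induction for $\alpha\le c_T$. Solving the recursion for $|\Delta b|^2$, with $c_*\le c_1/16$, gives $|\Delta b_t|\le C_T\alpha\omega_t$. □

### E Lemma 4

Fix $W_0$. Two bilinear runs from $H_0$ satisfy $\|\Delta H_t\|\le BE_t$. By Lemma 3 and $\|P\bar H_t\|\le C$, the map

$$(b_0,y/\rho)\mapsto(\bar b_t,P\bar r_t)/\omega_t$$

is $C_T$-Lipschitz between good pairs at distance at most $c_T$. For more distant pairs the same follows from (9). The map is odd by (7).

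Extend it to the whole space by Kirszbraun's theorem and take the odd part. This preserves the Lipschitz constant and the values on the good set. The input $(b_0,y/\rho)$ has a symmetric law and is a $C/\sqrt N$-Lipschitz function of the Gaussian vector $(a_0,\zeta,\xi)$. The extension therefore has mean zero, and Gaussian concentration gives the tail bound. The last claim follows from (6), (9) and Cauchy–Schwarz. □

### F Lemma 5

**A uniform averaging bound.** For $r\in\mathbb R^N$, let $M(r)$ be the $n\times m$ matrix with columns $(\mathbf K_j-\mathbf K)r$, and let $\nu(r)=\max(|r|_\infty,|\mathbf\Gamma r|_\infty)$. We claim that for each $\kappa\in(0,1)$ there is $C_\kappa$ such that w.h.p.

$$\|M(r)\|\le\sqrt m\,\big(\kappa|r|+C_\kappa\nu(r)\big)\qquad\text{for all }r.\tag{22}$$

Fix $u\in\mathbb R^n$ and $r$ with $|u|,|r|\le1$ and $\nu(r)\le\nu_0$. In $\mathbf D_{j,0}$, replace the step function of $w_j\cdot x_i$ by the linear ramp from 0 at $-s$ to 1 at $s$, where $s\le1$. Call the result $\mathbf D'$. This changes $u^T\mathbf K_jr$ by a variable with second moment at most $Cs$.

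The variable $(\mathbf\Gamma\mathbf D'r)_i$ has mean $(\mathbf\Gamma r)_i/2$. By the Poincaré inequality, its variance is at most $Cs^{-2}\sum_k\Gamma_{ik}^2r_k^2\le C\nu_0^2s^{-2}$. The derivative of $u^T\mathbf D'\mathbf\Gamma\mathbf D'r$ in the $i$th preactivation is bounded by

$$s^{-1}\big|u_i(\mathbf\Gamma\mathbf D'r)_i+r_i(\mathbf\Gamma\mathbf D'u)_i\big|.$$

A second use of the Poincaré inequality gives $\operatorname{Var}(u^T\mathbf K_jr)\le Cs+C\nu_0^2s^{-4}$. For $s=\nu_0^{2/5}$ this is $C\nu_0^{2/5}$.

Thus $|M(r)^Tu|^2$ is a sum of $m$ independent variables in $[0,B^2]$ with mean at most $C\nu_0^{2/5}$. By Chernoff's bound, it exceeds $\kappa^2m/4$ with probability at most $(C\nu_0^{2/5}/\kappa^2)^{\kappa^2m/(4B^2)}$. For $\nu_0$ small in terms of $\kappa$, this survives a union bound over $\kappa/(4B)$-nets of the admissible $u$ and $r$. Since always $\|M(r)\|\le B\sqrt m|r|$, we obtain $\|M(r)\|\le\kappa\sqrt m$ for all admissible $r$. Homogeneity gives (22).

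**Preactivations.** Sums below run over $s<t\le T/\rho^2$. We bound each nonnegative error sum by the sum over the whole horizon, so the errors are uniform in $t$. Write $\tilde r=P\bar r$. Column $j$ of $Z_t$ and of a comparison matrix $\bar Z_t$ are

$$(Z_t)_j=\sum h\,b_{j,s}\mathbf\Gamma\mathbf D_{j,s}r_s,\qquad(\bar Z_t)_j:=\sum h\,\bar b_{j,s}\mathbf\Gamma\mathbf D_{j,0}\tilde r_s.$$

Lemma 4 bounds the second moment of a maximum of polynomially many linear functionals. Taking expectations term by term and using Markov's inequality,

$$\sum h\,|\bar b_s|_\infty\Big(|\tilde r_s|_\infty+\max_j|\mathbf\Gamma\mathbf D_{j,0}\tilde r_s|_\infty\Big)=O_{\mathbb P}(\log N/N).\tag{23}$$

In particular, this bounds every entry of $\bar Z_t$.

Let $S=(x_i\cdot v_{j,0})_{i,j}$. It has $O_{\mathbb P}(N^{5/3})$ entries of modulus at most $N^{-5/6}$. If $E_t\le1$, then $\|Z_s\|_F\le B\sum h|r||b|\le C$ for $s\le t$. So $Z_s$ has at most $CN^{5/3}$ entries of modulus above $N^{-5/6}$. Hence, uniformly in $s\le t$, only $O_{\mathbb P}(N^{5/3})$ activations differ from their initial values. Now split

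$$b_j\mathbf D_{j,s}r-\bar b_j\mathbf D_{j,0}\tilde r=\mathbf D_{j,s}(b_jr-\bar b_j\bar r)+\bar b_j\mathbf D_{j,s}(\bar r-\tilde r)+\bar b_j(\mathbf D_{j,s}-\mathbf D_{j,0})\tilde r.$$

The definition of $E_t$, Lemma 4 and (23) bound the three contributions:

$$\|Z_t-\bar Z_t\|_F\le BE_t+C_TN^{-1/2}+O_{\mathbb P}(N^{-1/6}\log N).\tag{24}$$

With (23), this proves the claim on the rows of $Z_t$.

**Features.** The bound (24) also controls the Frobenius distance from $\mathbf H_t=(S+Z_t)_+$ to $(S+\bar Z_t)_+$. Linearizing the latter at $S$ makes an error of at most $|\bar Z_{ij}|$ in entry $(i,j)$, and only where $|S_{ij}|\le|\bar Z_{ij}|$. This error has Frobenius norm $O_{\mathbb P}(N^{-1/6}\log N)$. The linearization equals

$$\mathbf H_0+\sum h\,\mathbf K\tilde r_s\bar b_s^T+\sum h\,M(\tilde r_s)\operatorname{diag}(\bar b_s).$$

By Lemma 4, the first two terms are within $C_T/\sqrt N$ of $\bar{\mathbf H}_t$. For the third, the columns of $M(\tilde r)$ have norm at most $B|\tilde r|$, so Hölder's inequality gives

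$$\|M(\tilde r)\operatorname{diag}(\bar b)\|\le|\bar b|_4\,\big(B|\tilde r|\,\|M(\tilde r)\|\big)^{1/2}.$$

Condition on a $W_0$ satisfying (22). With expectations restricted to the good event, Lemma 4 gives $\mathbb E|\bar b_s|_4^4\le C_T\omega_s^4/m$ and $\mathbb E\nu(\tilde r_s)\le C_T\omega_s\sqrt{\log N/N}$. Hence $\sum h\|M(\tilde r_s)\operatorname{diag}(\bar b_s)\|$ has expectation at most $C_T(\kappa+o(1))^{1/2}$. As $\kappa$ is arbitrary, this sum is $o(1)$. □

### G Lemma 6

**Conditioning at the limit.** For a probability vector $p\in\mathbb R^m$, put $K_p=\sum_jp_jK_j$. We claim that there is $c_0>0$ such that for every fixed $L$, w.h.p. on the good event,

$$|\bar H_\infty^Tr|^2+r^TK_pr\ge c_0|r|^2\qquad\text{for all }r\text{ and all }p\text{ with }|p|\le L/\sqrt m.\tag{25}$$

The constant $c_0$ does not depend on $L$.

Let $\mathcal U$ consist of the standard basis vectors of $\mathbb R^N$, the vectors $Xx_i$ for $i\le n$, and their negatives. Its support function is $\nu$. For $|r|=1$ and any $u\in\mathbb R^N$, (22) gives

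$$|u^T(K-K_p)r|=|r^TM(u)p|\le L\kappa|u|+LC_\kappa\nu(u).$$

By convex separation, $(K-K_p)r$ is within $L\kappa$ of $LC_\kappa\operatorname{conv}\mathcal U$. Applying $K^{-1}$, we can write $r=r_1+r_2$ with

$$r_1\in LC_\kappa\operatorname{conv}(K^{-1}\mathcal U),\qquad|r_2|\le C\big(L\kappa+(r^TK_pr)^{1/2}\big).$$

Let $Q=I-\mathbf 1\mathbf 1^T/m$. For $v,v'\in K^{-1}\mathcal U$, the number $v^TH_0QH_0^Tv'$ is an empirical covariance of $C$-Lipschitz functions of the $w_j$. By Bernstein's inequality, it equals $v^T\Psi^\circ v'+o(1)$ uniformly over these $O(N^2)$ pairs. Moreover,

$$|(\bar H_\infty-H_0)^Tv|\le\sum_th|\bar b_t|\,\nu(\bar r_t)=o(1),$$

by Lemma 4 up to time $T/\rho^2$ and by (10) afterwards, with $T$ arbitrarily large.

Hence $|Q\bar H_\infty^Tr_1|\ge c|r_1|-o(1)$. Since $\|Q\bar H_\infty^T\|\le C$,

$$1\le|r_1|+|r_2|\le C\big(|\bar H_\infty^Tr|+(r^TK_pr)^{1/2}+L\kappa\big)+o(1).$$

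Taking $\kappa$ small in terms of $L$ proves (25).

**Reaching a neighborhood of the limit.** Fix $\kappa_1$ small in terms of $c_0$. By (10), there is a constant $T_1\ge1$ such that $\beta=\bar b_{T_1/\rho^2}$ satisfies $|\beta-\bar b_\infty|\le\kappa_1\rho$ and $c\rho\le|\beta|\le C\rho$. Put $p_j=\beta_j^2/|\beta|^2$. By Lemma 4 and Markov's inequality, $|p|\le L/\sqrt m$ for a constant $L$, except with probability $\delta/4$.

Now let $\kappa>0$ be arbitrarily small, and take $T$ large in terms of $\kappa$. Lemmas 3 and 5 give $\sum_{t\le T/\rho^2}h|r_t-\bar r_t|^2=o(1)$. So some time $t_2\in[(T-1)/\rho^2,T/\rho^2]$ has $|r_{t_2}-\bar r_{t_2}|=o(\rho)$. By the same lemmas and (10), w.h.p. the quantities

$$|r_t|/\rho,\qquad|b_t-\bar b_\infty|/\rho,\qquad\|\mathbf H_t-\bar{\mathbf H}_\infty\|,\qquad\text{the largest row norm of }Z_t\tag{26}$$

are all at most $\kappa$ at $t=t_2$.

**Convergence.** We show by induction that the quantities (26) stay below $\sqrt\kappa$. Consider a step at which they do. It changes $Z$ by $O(1/N)$ in Frobenius norm.

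By Hoeffding's inequality, w.h.p. every row of $S$ has at most $\kappa^{1/4}m$ entries of modulus at most $\kappa^{1/4}/\sqrt m$. Thus, for each input $i$, at most $C\kappa^{1/4}m$ neurons have an activation before or after the step that differs from the initial one. By Cauchy–Schwarz, their total $p$-weight is at most $CL\kappa^{1/8}$.

Column $j$ of $H^+-H$ is $h\,b_j\tilde D_j\Gamma D_jr$, where the diagonal matrix $\tilde D_j$ contains secant slopes of the ReLU, all in $[0,1]$. Both $\tilde D_j$ and $D_j$ agree with $D_{j,0}$ outside the entries just counted. For unit $u$, therefore,

$$\sum_jp_j|(\tilde D_j-D_{j,0})u|\le(CL\kappa^{1/8})^{1/2},$$

and likewise for $D_j$. So $\tilde K=\sum_jb_j^2\tilde D_j\Gamma D_j$ satisfies

$$\big\|\tilde K-|\beta|^2K_p\big\|\le C\rho^2\big(\kappa_1+\sqrt\kappa+L^{1/2}\kappa^{1/16}\big).\tag{27}$$

The residual obeys the exact identity

$$r^+=r-hHH^Tr-h\tilde Kr-(H^+-H)(b^+-b).$$

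The last term has norm at most $Ch^2\rho|r||H^Tr|$, and $h\|H\|^2\le1/5$. Hence

$$|r^+|^2\le|r|^2-h|H^Tr|^2-2h\,r^T\tilde Kr+Ch^2\rho^2|r|^2.$$

Also $\frac12|H^Tr|^2\ge\rho^2\big(\frac14|\bar H_\infty^Tr|^2-\frac\kappa2|r|^2\big)$. Combining this with (25) and (27) gives (17), with a constant independent of $\kappa$.

Now apply (18) from $t_2$. Up to the next iterate, $Z$ and $\mathbf H$ move by at most $B\sum h|r||b|\le C\kappa$ in Frobenius norm. In the narrow phase this preserves $H^TH\succeq cI$. Thus $b$ moves by at most $C\kappa\rho$. All quantities in (26) are then at most $C\kappa\le\sqrt\kappa$ at the next iterate, which closes the induction.

By (18), the residual tends to zero and both layers converge. The limit satisfies (26) with bound $\sqrt\kappa$. Since $\kappa$ was arbitrary, the lemma follows. □
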